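# Distributed Experts with Horizon-Free Communication via Random Activation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies prediction with expert advice when $T$ rounds are spread over $k$ sites. Known methods that match the centralized regret on adversarial losses send a number of messages that grows polynomially in $T$. We show that this growth disappears when the active site is drawn at random, even though the losses remain adversarial. We propose an algorithm, called PairTrack, that attains regret $O(\sqrt{T\ln n})$ with $n$ experts using $O(k^{3/2}\ln^4(nk))$ expected messages, for every sufficiently large $T$. More generally, $\widetilde\Theta(k\sqrt{kT}/R)$ messages are necessary and sufficient for regret $R$, where the hidden factors are polylogarithmic in $n$ and $k$ only. Timing is essential: a communication schedule that ignores the losses needs $\widetilde\Theta(k^2T/R^2)$ messages. The upper bounds extend to any known activation distribution.

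## I. Introduction

In the distributed experts problem, one of $k$ sites receives a query in each round. It follows one of $n$ experts, and it alone sees the resulting loss vector. Sharing every observation gives regret $O(\sqrt{T\ln n})$ with $O(T)$ messages. Sharing nothing gives regret $O(\sqrt{kT\ln n})$. Kanade, Liu and Radunović [1] asked for the trade-off between these extremes.

In many systems the content of the queries is unpredictable, but their routing is random, for instance because a load balancer assigns them. The standard model for this situation combines adversarial losses with stochastic activation [2]. To our knowledge, its message complexity has remained open. The available guarantees were designed for arbitrary routing, and their message counts grow at least as fast as $\sqrt T$.

Two difficulties stand in the way of a bound free of $T$. First, the sites must follow changes in the best expert during very long silences, while each sees only a $1/k$ fraction of the data. Second, synchronizing at regular intervals is provably wasteful, so the system must detect when a synchronization is worth its cost. We resolve both. Our contributions are the following.

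- We propose PairTrack, which attains the centralized order of regret with $\widetilde O(k^{3/2})$ messages. For a general regret target $R$, it uses $\widetilde O(k\sqrt{kT}/R)$ messages.
- We prove a lower bound of $\Omega(k\sqrt{kT}/R)$ for all randomized algorithms, even with messages of unlimited length. This settles the trade-off under random activation, up to polylogarithmic factors, for horizons $T\ge k^2\ln^3(nk)$.
- We show that loss-independent schedules have the strictly worse trade-off $\widetilde\Theta(k^2T/R^2)$.
- We extend the upper bounds to non-uniform activation.

Section II discusses earlier work and Section III gives the model. Section IV describes PairTrack, which Section V analyzes. Section VI treats non-uniform activation and Section VII concludes. The longer proofs are in the appendices.

## II. Related Work

### A. Distributed Online Learning

The closest work is [1], where an adversary also chooses the routing. For $T\ge2k^{2.3}$ and $\alpha\in(0,1/5)$, it obtains regret $O(\ln n\sqrt{k^{5(1+\alpha)/6}T})$ with $O(T/k^\alpha)$ messages. We use its communication model. We also borrow its observation that negative regret earned inside blocks can pay for infrequent updates across blocks. In [1], earning that negative regret requires communication in every round of a block. Here it requires none.

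Cesa-Bianchi, Cesari and Monteleoni [2] study stochastic activation on a graph, with feedback sent to neighbors in every round. Distributed mini-batching [4] assumes i.i.d. losses. Woodruff and Zhou [5] consider a different problem, in which the loss of each expert is itself spread over the servers.

### B. Lazy Prediction and Distributed Tracking

A shared random perturbation makes a forecaster switch rarely [3], [6], and curvature in the losses improves the trade-off between switches and regret [7]. Our sites create such curvature at the level of blocks, using a potential-based betting rule in the tradition of Cover [10].

Our safeguard is the asymmetric Prod rule of [8], [9]. Our upload scheme adapts an idea from distributed counting [11], [12], namely to sample more heavily when the tracked quantity is small. The new ingredients are the exact evaluation of a local betting rule under random activation (Lemma 2) and the reduction from $n$ experts to two sampled ones (Lemma 3).

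## III. Model and Preliminaries

There are $k\ge2$ sites, one coordinator and $n\ge2$ experts. An oblivious adversary fixes $\ell_1,\dots,\ell_T\in[0,1]^n$. In round $t$, a site $s_t$ chooses an expert $I_t$ and then observes $\ell_t$. The regret is

$$\mathbb E\sum_{t=1}^T\ell_t(I_t)-\min_i\sum_{t=1}^T\ell_t(i).$$

**Activation Model.** The sites $s_1,s_2,\dots$ are independent and uniform on $[k]$. All parties know $T$ and the current round number.

**Communication Model.** Messages between the coordinator and a site arrive immediately, and a broadcast counts as $k$ messages. As in [1], our messages carry $O(n)$ numbers. An algorithm has *regret $R$ and cost $C$* if, on every loss sequence, its regret is at most $R$ and its expected number of messages is at most $C$. It is *scheduled* if its expected number of messages in each round does not depend on the losses.

**Baseline.** The shrinking dartboard [3] can be run in this model. All sites follow one expert, and the active site triggers a synchronization with probability proportional to that expert's loss. This gives regret $O(\sqrt{T\ln n})$ at cost $O(k\sqrt{T\ln n})$.

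**Parameters.** Let $\varepsilon=1/200$ and $\Lambda=c_0\ln(nk)$, where $c_0$ is a large absolute constant. The initial learning rate $\eta$ satisfies

$$\frac1{\sqrt{kT}}\le\eta\le\min\Big\{\sqrt{\frac{\ln n}{T}},\ \frac{\varepsilon}{7k\Lambda}\Big\}.\tag{1}$$

We divide time into $N$ blocks of $B$ rounds, padding the last block with zero losses. Here

$$B=\Big\lfloor\frac{\varepsilon^2}{9k\Lambda\eta^2}\Big\rfloor,\qquad N=\Big\lceil\frac TB\Big\rceil,\qquad \Gamma=3\sqrt{k\Lambda B}.$$

Condition (1) gives

$$4k\Lambda\le B\le T,\qquad \eta\Gamma\le\varepsilon,\qquad N\le\frac{36k\Lambda\eta^2T}{\varepsilon^2}\le\frac{36k\Lambda\ln n}{\varepsilon^2}.\tag{2}$$

By the last bound, we can fix $c_0$ so that

$$e^{\Lambda}\ge100\,nkN^4,\qquad \varepsilon\Lambda^2\ge12\ln n.\tag{3}$$

**Table I: Key Notations**

| Symbol | Meaning |
|---|---|
| $G_b$ | total loss vector of block $b$ |
| $\gamma\le\eta$ | learning rate of the current epoch |
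| $L_b$ | total loss vector of the current epoch before block $b$ |
| $w_b$ | Hedge distribution, $w_b(i)\propto e^{-\gamma L_b(i)}$ |
| $M_b$ | mix loss, $-\gamma^{-1}\ln\sum_iw_b(i)e^{-\gamma G_b(i)}$ |
| $w_b^+$ | updated distribution, $w_b^+(i)=w_b(i)e^{-\gamma(G_b(i)-M_b)}$ |
| $\omega_b$ | total variation distance between $w_b$ and $w_b^+$ |

## IV. PairTrack

PairTrack groups the blocks into epochs, each with its own rate $\gamma$. The distributions $w_b$ are virtual: most of the time no party knows them. The coordinator only maintains two independent samples from $w_b$, and the sites predict around this pair.

One operation is used throughout.

<u>SYNC</u> (by the coordinator): Collect the cumulative loss vector of every site. This costs $2k$ messages.

### A. Predicting Within a Block

Suppose the sites hold the pair $(i_1,i_2)$ and the rate $\gamma$. Write $\iota=\sqrt{-1}$ and put

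$$\theta=20k\gamma,\qquad \rho=1-\frac{1-\sqrt{1-\theta^2}}{k},\qquad \lambda=\sqrt{\frac{k\Lambda}{B}}.$$

By (1) and (2), $\theta<1$ and $\lambda\le1/2$. At the start of the block, each site sets a private complex number $z=1$ and private weights $u(i)=e^{-\Lambda}$ for $i\in[n]$. Number the rounds of the block $t=1,\dots,B$. The active site performs three steps.

<u>BET</u>: Set $a_t=\rho^{B-t}\operatorname{Im}z$ and $x_t=\frac{1+a_t}2e_{i_1}+\frac{1-a_t}2e_{i_2}$.

<u>SAFEGUARD</u>: Draw $I_t$ from $y_t=(x_t+u)/(1+\|u\|_1)$.

<u>UPDATE</u>: With $g_t=\ell_t(i_2)-\ell_t(i_1)$, set

$$z\leftarrow z\big(\sqrt{1-\theta^2}+\iota\theta g_t\big),\qquad u(i)\leftarrow u(i)\big(1+\lambda(\langle x_t,\ell_t\rangle-\ell_t(i))\big).$$

Since $|z|\le1$ at all times, $x_t$ is a distribution.

**Remark:** No message is sent inside a block. The bet of a single site is very noisy, but the loss is linear in the bet, so only its mean matters. Random activation makes this mean respond to the losses of all sites.

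### B. Uploading Losses and Downloading Leaders

The coordinator runs two independent trackers, one for each member of the pair. A tracker draws independent standard exponential variables $Y_1,\dots,Y_n$ and defines

$$S_b(i)=L_b(i)+\gamma^{-1}\ln Y_i,\qquad J_b=\arg\min_iS_b(i).$$

The *leader* $J_b$ minimizes $Y_i/w_b(i)$, so it has law $w_b$.

**Windows.** Let $H=\lfloor\frac12\log_2k\rfloor$. For $0\le j\le H$, cut the epoch, starting from its first block, into level-$j$ windows of $2^j$ blocks. Put

$$k_j=\lceil k2^{-j}\rceil,\qquad D_j=2^j\Gamma/\sqrt k.$$

**Tracking Protocol.** The tracker calls $\mathrm{TRACK}(H,W)$ on each level-$H$ window $W$ in turn. The call $\mathrm{TRACK}(j,I)$ handles an interval $I$ of blocks inside one level-$j$ window. Let $b_0$ be the first block of $I$.

1. SYNC before block $b_0$, and broadcast $\gamma$ and $i=J_{b_0}$. If $j=0$, use $i$ for this block and return.
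2. Before each block $b\in I$, obtain the losses seen by sites $1,\dots,k_j$ since the start of $b_0$. Multiply their sum by $k/k_j$ and add $S_{b_0}$ to get an estimate $\widehat S_b$.
3. If $\widehat S_b(i')-\widehat S_b(i)>2D_j$ for all $i'\ne i$, keep $i$ for block $b$.
4. Otherwise raise an *alarm*. Split the rest of $I$, including $b$, along level-$(j-1)$ windows into at most two intervals. Call $\mathrm{TRACK}(j-1,\cdot)$ on each in order, and return.

All calls stop when the epoch ends. Since $2^jk_j\le2k$, each call costs $O(k)$ messages apart from its subcalls.

### C. Lowering the Learning Rate

Epoch $r=0,1,\dots$ uses the rate $\gamma_r=2^{-r}\eta$ and restarts $L_b$ from zero.

<u>AUDIT</u> (by the coordinator): Independently for each block, with probability $1/\sqrt N$, SYNC before and after the block and compute $\omega_b$.

An epoch is *completed*, and the next one begins, as soon as its audited values sum to at least $2\Lambda$. After $r_{\max}=\lceil\log_2(2N)\rceil$ completed epochs, all communication stops. In this *silent phase*, the sites keep their last pair and rate.

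**Remark:** The epochs, and hence $w_b$ and $\omega_b$, depend only on the losses and the audit coins. They are independent of the activations and of both trackers' perturbations. Also, $\gamma\ge\eta/(2N)$ throughout.

## V. Regret and Communication Analysis

### A. Upper Bounds

We first show that the safeguard is almost free and protects against large surprises.

**Lemma 1.** *In every block $b$, for every activation sequence,*

$$\sum_t\langle y_t,\ell_t\rangle\le\min\Big\{\sum_t\langle x_t,\ell_t\rangle+\frac\Gamma N,\ \ \min_iG_b(i)+\Gamma\Big\}.$$

*Proof.* Fix a site that is active $B_s$ times in the block, and let $U=1+\|u\|_1$. Each update multiplies $U$ by $1+\lambda\langle x_t-y_t,\ell_t\rangle$. Summing logarithms over this site's rounds gives

$$\lambda\sum\langle x_t-y_t,\ell_t\rangle\ge\ln U_{\rm end}-ne^{-\Lambda}.$$

We have $\ln U_{\rm end}\ge0$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we also have, for every $i$,

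$$\ln U_{\rm end}\ge-\Lambda+\lambda\sum\big(\langle x_t,\ell_t\rangle-\ell_t(i)\big)-\lambda^2B_s.$$

Now sum over the sites. The first bound leaves an excess of $kne^{-\Lambda}/\lambda\le\Gamma/N$. The second leaves at most $k(\Lambda+1)/\lambda+\lambda B\le\Gamma$. ∎

Next, the bets earn a quadratic gain in the *global* loss difference of the pair. The price is $O(\gamma B)$, with no factor of $k$.

**Lemma 2.** *Fix the pair and let $A=G_b(i_2)-G_b(i_1)$. If $\gamma|A|\le0.15$, then*

$$\mathbb E\sum_t\langle x_t,\ell_t\rangle\le\frac{G_b(i_1)+G_b(i_2)}2-2\gamma A^2+21\gamma B.$$

*Proof.* The left side equals $\frac12(G_b(i_1)+G_b(i_2))-\frac12\sum_tg_t\,\mathbb Ea_t$. Put

$$\kappa=\frac{\theta}{k\rho},\qquad Q_t=\prod_{\tau\le t}(1+\iota\kappa g_\tau).$$

For a fixed site, the factors applied to $z$ in different rounds are independent, and the factor in round $\tau$ has mean $\rho(1+\iota\kappa g_\tau)$. Since $s_t$ is independent of the past,

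$$\mathbb Ea_t=\rho^{B-1}\operatorname{Im}Q_{t-1}.$$

Moreover, $\operatorname{Re}Q_t=\operatorname{Re}Q_{t-1}-\kappa g_t\operatorname{Im}Q_{t-1}$. Telescoping gives

$$\frac12\sum_tg_t\,\mathbb Ea_t=\frac{\rho^{B-1}}{2\kappa}\big(1-\operatorname{Re}Q_B\big).\tag{4}$$

We have $\rho^B\ge1-B\theta^2/k\ge0.99$. Hence $20\gamma\le\kappa\le20.3\gamma$, $\kappa^2B\le1$ and $\kappa|A|\le\pi$.

The modulus of $Q_B$ lies in $[1,1+\kappa^2B]$. Its argument $\sum_t\arctan(\kappa g_t)$ is within $\kappa^3B/3$ of $\kappa A$. Therefore

$$1-\operatorname{Re}Q_B\ge1-\cos(\kappa A)-2\kappa^2B\ge\frac{2\kappa^2A^2}{\pi^2}-2\kappa^2B.$$

So (4) is at least $0.99\kappa A^2/\pi^2-\kappa B\ge2\gamma A^2-21\gamma B$. ∎

Together, these lemmas show that two samples from $w_b$ are enough to match the mix loss, with a surplus whenever $w_b$ moves. Let $\beta=21\eta B+\Gamma/N$.

**Lemma 3.** *Given $\gamma$, $w_b$ and $G_b$, there is a function $F_b:[n]^2\to[-1,2]$ with two properties.*

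1. *With any fixed pair $(i_1,i_2)$, the expected loss of block $b$ is at most $M_b+\beta+F_b(i_1,i_2)/\gamma$.*
2. *If $i_1,i_2$ are independent with law $w_b$, then $\mathbb EF_b(i_1,i_2)\le-\varepsilon\omega_b^2$.*

*Proof.* See Appendix A. ∎

The audits measure the movement of $w_b$, and this movement determines the cost of tracking.

**Lemma 4.** *Let $V_r$ be the sum of $\omega_b$ over epoch $r$. Then $\mathbb EV_r\le(2\Lambda+1)\sqrt N$. The probability that epoch $r$ is completed with $V_r<\Lambda\sqrt N/2$ is at most $e^{-\Lambda}$.*

*Proof.* Let $\xi_b$ be the audit coin of block $b$. Both $\omega_b$ and the epoch containing $b$ are determined by earlier coins. With sums taken over the epoch,

$$\mathbb EV_r=\sqrt N\,\mathbb E\sum\xi_b\omega_b\le\sqrt N(2\Lambda+1).$$

Since $e^x-1\le2x$ on $[0,1]$, the process $\exp\sum(\xi_b-2/\sqrt N)\omega_b$ is a supermartingale starting at 1. On the stated event, its final value exceeds $e^{\Lambda}$. Markov's inequality finishes the proof. ∎

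**Lemma 5.** *With probability at least $1-1/(50N^2)$, both trackers supply their true leaders in every block before the silent phase. Their expected number of calls is $O(\Lambda^3\sqrt N)$.*

*Proof.* See Appendix B. ∎

We can now state the main guarantee.

**Theorem 1.** *There is an absolute constant $c_1$ such that the following holds whenever*

$$\max\{19\sqrt{T\ln n},\ c_1k\ln^2(nk)\}\le R\le\sqrt{kT\ln n}.$$

*(a) PairTrack with $\eta=4\ln n/R$ has regret $R$ and cost*

$$O\Big(\frac{k\sqrt{kT}}{R}\,\ln^{9/2}(nk)\Big).$$

*At $R=19\sqrt{T\ln n}$, its cost is $O(k^{3/2}\ln^4(nk))$.*

*(b) A scheduled variant has regret $R$ and cost $O\big(k^2T\ln^3(nk)/R^2\big)$.*

*Proof.* See Appendix C. ∎

**Remark:** At the centralized rate there are $N=\widetilde O(k)$ blocks. If $w_b$ moves by $\widetilde O(\sqrt N)$ in total, that many broadcasts suffice, which explains the exponent $3/2$. If it moves more, the surplus in Lemma 3 pays for halving the learning rate. For $R\ge\sqrt{kT\ln n}$, independent copies of Hedge [13] need no messages at all.

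### B. Lower Bounds

The next result allows shared randomness, messages of any length and direct messages between sites.

**Theorem 2.** *Let $k\le R\le\sqrt{kT}/120$.*

*(a) Every algorithm with regret $R$ has cost at least $k\sqrt{kT}/(2600R)$.*

*(b) Every scheduled algorithm with regret $R$ has cost $\Omega(k^2T/R^2)$.*

*Proof.* See Appendix D. ∎

**Remark:** For long horizons, the centralized order of regret thus costs $\widetilde\Theta(k^{3/2})$ messages in general, and $\widetilde\Theta(k^2)$ on a schedule.

**Remark:** Some assumption on the routing is needed for a cost free of $T$. Let the sites be visited cyclically, and in each cycle let one of two experts, chosen by a fair coin, have loss 0 while the other has loss 1. A site that has received no message during the cycle has no information about that coin. The comparison in Appendix D then gives $2R\ge k\sqrt{\lfloor T/k\rfloor/2}-2C$.

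## VI. The General Case

Suppose now that the $s_t$ are i.i.d. with known probabilities $q_1\ge\dots\ge q_k$.

**Proposition 1.** *Theorem 1 holds for every such distribution, with different absolute constants in $c_1$ and in the costs.*

*Proof.* Add $k$ sites that are never active, and set all parameters as for $K=2k$ sites. Call a site *heavy* if $q_s\ge1/K$. The heavy sites have total probability $h\ge1/2$. We make three changes.

- A site that is not heavy always bets $a_t=0$.
- An active heavy site updates $z$ only with probability $1/(Kq_s)$. It always updates $u$.
- The trackers divide the reported losses by the total probability of the reporting sites. At level $j$ this probability is at least $2^{-j}$, because the $q_s$ are sorted.

The variable $z$ of a heavy site now has the same law as under uniform activation of $K$ sites. So (4) is multiplied by $h$, and Lemma 2 holds with $\gamma A^2$ in place of $2\gamma A^2$. Appendix A uses only this weaker form.

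Lemmas 1 and 4 do not involve the activation law. Appendix B uses only that each round is reported independently with a known probability of at least $2^{-j}$. The rest of the analysis is unchanged. ∎

## VII. Conclusion

We determined the regret–communication trade-off for distributed experts under random activation, for long horizons and up to polylogarithmic factors in $n$ and $k$. Adversarial losses can be learned at the centralized rate with $\widetilde\Theta(k^{3/2})$ messages however large $T$ is, provided that the timing of the messages responds to the data. Removing the logarithmic gap, and handling adaptive adversaries or bandit feedback, remain open.

## Appendix A: Proof of Lemma 3

Put $d(i)=\gamma(G_b(i)-M_b)$. Recall that $\gamma\Gamma\le\varepsilon$ and $\min_iG_b(i)\le M_b$.

If $\min_id(i)\le-2\varepsilon$, Lemma 1 bounds the block loss by $M_b-\varepsilon/\gamma$. Since $\omega_b\le1$, we can take $F_b\equiv-\varepsilon$.

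Otherwise $d(i)>-0.01$ for all $i$. Put $v(i)=1-e^{-d(i)}\in[-0.011,1)$. Because $w_b^+(i)=w_b(i)(1-v(i))$,

$$\mathbb E_{w_b}v=0,\qquad \mathbb E_{w_b}|v|=2\omega_b.$$

Write $d_1,d_2,v_1,v_2$ for the values at $i_1,i_2$, and define

$$F_b(i_1,i_2)=\frac{v_1+v_2}2+v_1v_2-\frac{(v_1-v_2)^2}4\in[-1,2].$$

For independent samples, $\mathbb EF_b=-\frac12\mathbb E_{w_b}v^2\le-2\omega_b^2$. This is property 2. For property 1, assume by symmetry that $d_1\ge d_2$.

*Case $d_1\le0.14$.* Then $|d_1-d_2|\le0.15$. By Lemmas 1 and 2, the expected block loss is at most

$$M_b+\beta+\frac1\gamma\Big(\frac{d_1+d_2}2-(d_1-d_2)^2\Big).$$

We use $-\ln(1-v)\le v+v^2$ for $|v|\le1/2$, together with $|v_1-v_2|\le e^{0.01}|d_1-d_2|$. The bracket is then at most

$$\frac{v_1+v_2}2+v_1v_2+\Big(\frac12-e^{-0.02}\Big)(v_1-v_2)^2\le F_b(i_1,i_2).$$

*Case $d_1>0.14$.* Then $v_1\ge0.13$. The expression $F_b$ is increasing in $v_2$ for $v_2\le v_1$. At $v_2=-0.011$ it is concave in $v_1$, and it exceeds $0.05$ at both $v_1=0.13$ and $v_1=1$. Hence $F_b(i_1,i_2)\ge\varepsilon$. Lemma 1 bounds the block loss by $M_b+\varepsilon/\gamma$, which suffices. ∎

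## Appendix B: Proof of Lemma 5

**Correctness.** Fix a level $j\ge1$, an expert $i$ and an interval of at most $2^j$ blocks. Let $q=k_j/k\ge2^{-j}$. The estimation error over this interval is

$$\sum_t\ell_t(i)\big(\mathbf 1\{s_t\le k_j\}/q-1\big).$$

Its terms are independent, centered and bounded by $2^j$. Their total variance is at most $4^jB$. Since $D_j=3\cdot2^j\sqrt{B\Lambda}$ and $B\ge\Lambda$, Bernstein's inequality bounds the probability that the absolute error exceeds $D_j$ by

$$2\exp\Big(-\frac{9B\Lambda}{2B+2\sqrt{B\Lambda}}\Big)\le2e^{-\Lambda}.$$

Let $\mathcal E$ be the event that no such error occurs, for any level, expert or interval. By (3),

$$\Pr(\mathcal E^c)\le2nkN^2e^{-\Lambda}\le\frac1{50N^2}.$$

On $\mathcal E$, an expert that passes the test in step 3 is the true leader. Calls at level 0 are always exact.

**Number of calls.** Condition on the audit coins, and truncate windows at the end of their epoch. Call a level-$j$ window *quiet* if a single expert leads all others by more than $4D_j$ in each of its blocks. On $\mathcal E$, no alarm is raised in a quiet window.

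For a window $W$, let $\underline w(i)$ and $\overline w(i)$ be the minimum and maximum of $w_b(i)$ over $b\in W$. With $V_W=\sum_{b\in W}\omega_b$,

$$\sum_i\underline w(i)\ge1-V_W,\qquad \sum_i\overline w(i)\le1+V_W.$$

Expert $i$ leads by more than $x\ge0$ throughout $W$ whenever

$$Y_{i'}/\overline w(i')>e^{\gamma x}\,Y_i/\underline w(i)\quad\text{for all }i'\ne i.$$

This event has probability

$$\frac{\underline w(i)}{\underline w(i)+e^{\gamma x}\sum_{i'\ne i}\overline w(i')}\ge\frac{e^{-\gamma x}\,\underline w(i)}{1+V_W}.$$

These events are disjoint for different $i$. Summing them at $x=4D_j$ gives

$$\Pr(W\text{ is not quiet})\le4\gamma D_j+2V_W\le\frac{2^j}{\sqrt k}+2V_W.$$

There are at most $N2^{-j}+r_{\max}$ windows at level $j$. So the expected number that are not quiet is at most

$$\frac N{\sqrt k}+r_{\max}+2\sum_r\mathbb EV_r=O(\Lambda^2\sqrt N).$$

Here we used Lemma 4, $r_{\max}=O(\Lambda)$ and $N=O(k\Lambda^2)$.

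Each window receives at most one call, and each alarm creates at most two calls. There are at most $2N/\sqrt k+r_{\max}$ top-level calls and $O(\Lambda)$ levels. Thus $\mathcal E$ contributes $O(\Lambda^3\sqrt N)$ to the expected number of calls. A tracker never makes more than $N(H+1)$ calls, so $\mathcal E^c$ contributes $O(\Lambda)$. ∎

## Appendix C: Proof of Theorem 1

With $c_1=5600c_0$, the rate $\eta=4\ln n/R$ satisfies (1).

**Regret.** The pair used in a block is fixed before that block's activations, so property 1 of Lemma 3 applies to it. On $\mathcal E$, this pair consists of the two true leaders. Replacing it by the true leaders inside $F_b/\gamma$, in all non-silent blocks, changes the expected total by at most

$$N\cdot3\cdot\frac{2N}\eta\cdot\Pr(\mathcal E^c)\le\frac{0.12}\eta.$$

Given the audit coins, the true leaders are independent with law $w_b$, so property 2 applies to them.

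Within epoch $r$, the mix losses telescope:

$$\sum_bM_b=-\frac1{\gamma_r}\ln\Big(\frac1n\sum_ie^{-\gamma_r\sum_bG_b(i)}\Big)\le\min_i\sum_bG_b(i)+\frac{\ln n}{\gamma_r}.$$

By Lemma 1, the silent phase has regret at most $N\Gamma$. A sum of minima is at most the minimum of the sums. Hence the total regret is at most $\mathbb EX+N\beta+0.12/\eta$, where

$$X=\sum_{\text{epochs }r}\frac1{\gamma_r}\Big(\ln n-\varepsilon\sum_{b\in\text{epoch }r}\omega_b^2\Big)+N\Gamma\cdot\mathbf 1\{\text{silent phase reached}\}.$$

By Lemma 4, except with probability $r_{\max}e^{-\Lambda}\le2Ne^{-\Lambda}$, every completed epoch has $V_r\ge\Lambda\sqrt N/2$. Cauchy–Schwarz then gives $\sum\omega_b^2\ge\Lambda^2/4$. By (3), such an epoch contributes at most $-2^{r+1}\ln n/\eta$ to $X$. There are two cases.

- If the silent phase is reached, the last completed epoch contributes at most $-2N\ln n/\eta\le-N\Gamma$. So $X\le0$.
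- Otherwise, if $r^*$ is the last epoch, $X\le\big(2^{r^*}-\sum_{r<r^*}2^{r+1}\big)\ln n/\eta\le\ln n/\eta$.

In every outcome $X\le5N\ln n/\eta$, so (3) gives $\mathbb EX\le1.1\ln n/\eta$. Also, $NB\le2T$ gives $N\beta\le42\eta T+\varepsilon/\eta$. The regret is therefore at most

$$\frac{2\ln n}\eta+42\eta T=\frac R2+\frac{168\,T\ln n}R\le R.$$

**Cost.** The audits cost $O(k\sqrt N)$ in expectation. By Lemma 5, the trackers cost $O(k\Lambda^3\sqrt N)$. By (2), the total is $O(k\eta\sqrt{kT}\,\Lambda^{7/2})$. Substituting $\eta$ proves both cost bounds in (a).

**Scheduled variant.** Use a single epoch and no audits. Before every block, SYNC and broadcast two independent samples from $w_b$. Lemma 3 gives regret at most $\ln n/\eta+N\beta\le R$. The cost is $O(kN)=O(k^2\eta^2T\Lambda)$, which proves (b). ∎

## Appendix D: Proof of Theorem 2

In this appendix, put

$$B=\lceil12800R^2/k\rceil,\qquad N=\lfloor T/B\rfloor.$$

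The assumptions give $k\le B\le T$ and $N\ge T/(2B)\ge kT/(25602R^2)$.

**The losses.** Select $m$ of the $N$ full blocks, and fix $\delta\le1/2$. For each selected block $b$, draw an independent uniform sign $\sigma_b$. Given these signs, draw independent $g_t\in\{-1,1\}$ with mean $\delta\sigma_b$ for the rounds of block $b$. Set

$$\ell_t(1)=\frac{1-g_t}2,\qquad \ell_t(i)=\frac{1+g_t}2\quad(i\ge2).$$

All other rounds have zero loss.

Let $a_t=1$ if $I_t=1$, and $a_t=-1$ otherwise. Average the regret guarantee over these losses. With sums over the selected blocks,

$$2R\ge\mathbb E\Big|\sum_tg_t\Big|-\mathbb E\sum_ta_tg_t\ge\delta B\sqrt{m/2}-\delta\sum_b\sum_{t\in b}\mathbb E[a_t\sigma_b].\tag{5}$$

The last step uses Jensen's inequality and Khintchine's inequality $\mathbb E|\sum_b\sigma_b|\ge\sqrt{m/2}$.

Call round $t$ *informed* if $s_t$ has received a message between the start of the block and its choice in round $t$. Let $a_t^0$ be the output of that site's decision rule when all messages received in the block are deleted from its history. If the rule is undefined on this history, set $a_t^0=1$. Then $a_t=a_t^0$ in every uninformed round, so

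$$\mathbb E[a_t\sigma_b]\le\mathbb E[a_t^0\sigma_b]+2\Pr(t\text{ is informed}).$$

This comparison does not condition on the absence of messages, so it also covers information conveyed by silence.

**Gain from local observations.** Condition on the history before the block, on the algorithm's random bits and on all activations. These are independent of $\sigma_b$. Now $a_t^0$ is a function of the $\nu$ values $g_\tau$ that $s_t$ saw earlier in the block.

The Kullback–Leibler divergence between the two possible laws of one such value is $\delta\ln\frac{1+\delta}{1-\delta}\le3\delta^2$. By Pinsker's inequality, the conditional mean of $a_t^0\sigma_b$ is at most $2\delta\sqrt\nu$. Since $\mathbb E\nu\le B/k$,

$$\mathbb E[a_t^0\sigma_b]\le2\delta\sqrt{B/k}.$$

**Gain from messages.** Consider the round in which a site first receives a message in a block. The activations in later rounds are independent of everything so far. So the site has at most $1+B/k\le2B/k$ informed rounds in this block, in conditional expectation.

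Let $C'$ be the expected number of messages in the selected blocks. The expected number of informed rounds is then at most $2BC'/k$. Substituting into (5),

$$2R\ge\delta B\Big(\sqrt{m/2}-2\delta m\sqrt{B/k}-\frac{4C'}k\Big).$$

Choose $\delta=\frac18\sqrt{k/(mB)}$. Then $\delta B\sqrt m=\sqrt{kB}/8\ge10R$. Dividing by this quantity gives

$$\frac15\ge\frac1{\sqrt2}-\frac14-\frac{4C'}{k\sqrt m},\qquad\text{so}\qquad C'\ge\frac{k\sqrt m}{16}.\tag{6}$$

For (a), select all $N$ blocks. Then (6) gives $C\ge k\sqrt N/16\ge k\sqrt{kT}/(2600R)$.

For (b), some block has at most $C/N$ expected messages on every loss sequence. Select only that block. Then (6) gives $C\ge kN/16=\Omega(k^2T/R^2)$. ∎
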